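\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\co}{\mathrm{co}}

\begin{document}

\title[A sharp batch size threshold]{A sharp batch size threshold for copy number association analysis with many batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Association studies of copy number variation compare the proportions of $K$ latent states between cases and controls, while the signal of each state changes from batch to batch. We determine how large the batches must be for this comparison to be possible at the usual rate. There are $B\to\infty$ batches of fixed size $m$. Each follows a Gaussian mixture on $p\ge2$ probes, with common proportions and with its own unknown means and variances; the means lie in known disjoint windows and the variances in a compact range. For proportions bounded away from zero and from one another, the minimax error has order $B^{-1/2}$ if $m\ge2K$, and is $\exp\{-\Theta(\log B/\log\log B)\}$ if $m\le2K-1$. For such proportions and $m\ge 2K$ we give a chi-square test that is asymptotically valid uniformly over the batch effects, even when no batch contains both cases and controls, and we show that the Cram\'er--Rao bound is approached as $m$ grows. If up to $r$ of the positive proportions may coincide, the minimax error is $B^{-1/(2r)+o(1)}$ for every fixed $m\ge2K$. The same threshold governs a model with independent probes and unspecified noise of bounded variance. There, almost every vector of proportions is unidentified when $m<2K$, while the upper bounds for $m\ge2K$ persist if there are sufficiently many probes.
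\end{abstract}

\maketitle

\section{Introduction}

Copy number variation (CNV) contributes to many human diseases, and a case-control study looks for loci where the copy number (CN) states have different frequencies in the two groups. The states are seen only through noisy intensities. The position and spread of the intensity cluster of each state depend on the plate, the reagents and the date of processing. When cases and controls are processed separately, these batch effects can imitate an association. In this paper we ask when they can be removed without any assumption on their distribution across batches.

Existing methods are of two kinds. The first treats a few large groups of samples. Barnes et al.\ \cite{Barnes} test for association by a likelihood ratio in a Gaussian mixture model. Wang et al.\ \cite{Wang}, whose work is our starting point, give cases and controls their own means and variances, assume that the mean of each state is near a known value, and test only the equality of the mixing proportions. Their model has two batches, and a real study has many more. Cristiano et al.\ \cite{Cristiano}, for instance, exhibit a region of four probes where the clusters move with the chemistry plate in a way that the study site does not capture. Methods of the second kind \cite{Scharpf,Cristiano} allow many batches and tie their parameters together by shrinkage or by a hierarchical prior. They leave open what the data can establish without such a link.

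Without a link, every new batch brings $2K$ new nuisance parameters, where $K$ is the number of states. This is an incidental parameter problem in the sense of Neyman and Scott \cite{NS}. General bias corrections need the batch size $m$ to grow with the number $B$ of batches \cite{HN}; the orthogonalization of order $q$ of Bonhomme, Jochmans and Weidner \cite{BJW} requires $B=o(m^q)$. For fixed $m$, Bonhomme's functional differencing \cite{Bonhomme} seeks estimating equations that are unbiased for all values of the nuisance parameters. Whether informative equations exist has to be decided model by model, and Chamberlain \cite{Chamberlain} showed for binary panels that the usual rate can be unattainable. To our knowledge this question has not been answered for the proportions of a finite mixture.

We answer it for the mixture model of \cite{Wang} and every $K$. When the proportions are bounded away from zero and from one another, the rate $B^{-1/2}$ is attainable if and only if $m\ge2K$. With one sample fewer per batch, the best possible error decreases more slowly than every power of $B$ (Theorem \ref{thm:main}). For five CN states the threshold is ten samples. We also determine what smaller batches do reveal (Theorem \ref{thm:stair}) and the exponent of the rate when positive proportions may be tied (Theorem \ref{thm:ties}). For separated proportions we construct an association test (Theorem \ref{thm:test}) and show that exact removal of the batch effects costs arbitrarily little information in large batches (Theorem \ref{thm:eff}). With sufficiently many independent probes, the threshold does not depend on normality (Theorem \ref{thm:free}).

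Counts of about $2K$ are familiar in mixture theory. A distribution with $K$ atoms is determined by $2K-1$ moments \cite{WY}. Vandermeulen and Scott \cite{VS} identify a mixture from groups of $2K-1$ observations that share one component. Our samples have independent states, the components change from group to group, and $2K-1$ is not enough. Three of our tools are borrowed: the complex-variable unbiased estimator of Stefanski et al.\ \cite{Stefanski,SND}, expectations of Vandermonde products as in Lindsay \cite{Lindsay}, and lower bounds by moment matching \cite{LNS,CL,WY}. The main new ingredient is an algebraic statement about permuting and merging the states, Lemma \ref{lem:span}.

\section{Methods}

\subsection{Model formulation}

Fix a bin of $p\ge2$ probes and $K\ge2$ states, and write $[K]=\{1,\dots,K\}$. Let $I_1<\dots<I_K$ be known, disjoint, compact intervals of positive length inside $[-R,R]$. We call them windows. They express the assumption of \cite{Wang} that each state has its mean near a known value. One cohort consists of $B$ batches of $m$ samples. All samples are independent, and
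\begin{equation}\label{eq:model}
\mathbf X_{bi}\sim\sum_{k=1}^K\alpha_k\,N(\mu_{bk}\mathbf 1_p,\sigma_{bk}^2\mathbf I_p),\qquad b\in[B],\ i\in[m].
\end{equation}
The proportions $\alpha$ lie in the probability simplex $\cS$ and are common to all batches. The batch effects $\lambda_b=(\mu_{bk},\sigma^2_{bk})_{k\le K}$ are unknown, nonrandom points of
\[
\Lambda=\prod_{k=1}^K\big(I_k\times[\sigma_-^2,\sigma_+^2]\big),\qquad 0<\sigma_-<\sigma_+ .
\]
For $\cA\subset\cS$ and a scalar or vector function $\psi$ of $\alpha$, the minimax error is
\[
\cR_B(\psi,\cA)=\inf_{\hat\psi}\ \sup_{\alpha\in\cA}\ \sup_{\lambda_1,\dots,\lambda_B\in\Lambda}\E|\hat\psi-\psi(\alpha)|.
\]

For $\gamma>0$ and $r\in[K]$, let $\cA_r(\gamma)$ consist of the $\alpha\in\cS$ with $\min_k\alpha_k\ge\gamma$ such that any $r+1$ coordinates have range at least $\gamma$. Thus $\cA_1(\gamma)$ contains separated proportions, and $\cA_K(\gamma)$ permits all ties. We put
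\[
\pi_s(\alpha)=\sum_{k=1}^K\alpha_k^s,\qquad L_B=\frac{\log B}{\log\log B}.
\]
Limits are taken as $B\to\infty$ with $K$, $m$ and $p$ fixed, and bounds on $\cR_B$ are asserted for large $B$. Positive constants $c,C$ may change from line to line. They never depend on $B$ or on the batch effects.

\subsection{Cancelling the batch effects}

Let $\bar X_{bi}$ be the average of the $p$ coordinates of $\mathbf X_{bi}$, and define
\[
\xi_{bi}=\bar X_{bi}+\sqrt{-1}\;\frac{X_{bi1}-X_{bi2}}{\sqrt{2p}} .
\]
The noise in $\xi_{bi}$ is circularly symmetric, so polynomials in $\xi_{bi}$ are unbiased whatever the variance is \cite{Stefanski,SND}. Let $V(y_1,\dots,y_K)=\prod_{k<l}(y_l-y_k)$, and set $V_{bi}=V(\xi_{b1},\dots,\xi_{b,K-1},\xi_{bi})$ for $i\ge K$. For a real polynomial $q$ and $0\le j\le\min(K,m-K)$, put
\begin{equation}\label{eq:T}
T_b(j,q)=\operatorname{Re}\Big[q(\xi_{bK})\,V_{bK}^{2K-j}\prod_{t=1}^jV_{b,K+t}\Big],\qquad
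\bar T(j,q)=\frac1B\sum_{b=1}^BT_b(j,q).
\end{equation}
Without noise, the product vanishes unless the first $K-1$ samples have different states and the next $j+1$ samples all have the remaining state. This gives the following identity. All proofs are in the Appendix.

\begin{lemma}\label{lem:id}
With $w_b=(K-1)!\,\alpha_1\cdots\alpha_K\,V(\mu_{b1},\dots,\mu_{bK})^{2K}$,
\[
\E T_b(j,q)=w_b\sum_{k=1}^K\alpha_k^j\,q(\mu_{bk}).
\]
\end{lemma}

In particular $T_b(s,1)-\pi_s(\alpha)T_b(1,1)$ has mean zero in every batch, and it uses $K+s$ samples. The power sums $\pi_2,\dots,\pi_K$ determine the proportions up to their order.

To recover the order we need polynomials that recognize the windows. Let $\kappa_l$ be the midpoint of the gap between $I_l$ and $I_{l+1}$. For $z_1,\dots,z_d\in[-R,R]$, toss $d$ independent coins with success probabilities $\frac12+(z_t-\kappa_l)/(4R)$. Let $M_{l,d}(z_1,\dots,z_d)$ be the probability of more than $d/2$ successes. It is a polynomial of degree at most one in each $z_t$. Put $M_{0,d}=1$, $M_{K,d}=0$ and $Q_{l,d}=M_{l-1,d}-M_{l,d}$. By Hoeffding's inequality,
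\begin{equation}\label{eq:window}
\big|Q_{l,d}(z_1,\dots,z_d)-\mathbf 1_{\{k=l\}}\big|\le2e^{-cd}\qquad\text{if }z_1,\dots,z_d\in I_k .
\end{equation}
Write $q_{l,d}(z)=Q_{l,d}(z,\dots,z)$. These polynomials give a pilot estimator for every $m\ge1$:
\begin{equation}\label{eq:pilot}
\check\alpha_l=\frac1B\sum_{b=1}^B\operatorname{Re}q_{l,d}(\xi_{b1}),\qquad d=\lfloor L_B/2\rfloor .
\end{equation}

\subsection{The threshold}

We now show that the count $K+s$ cannot be reduced by any method. We first state two lemmas. A map $\varphi:[K]\to[K]$ relabels the states and may merge some of them. It turns $\alpha$ into the vector $\varphi\alpha$ with coordinates $(\varphi\alpha)_l=\sum_{k:\varphi(k)=l}\alpha_k$. The joint distribution of the states in a batch is the tensor $\alpha^{\otimes m}$.

\begin{lemma}\label{lem:span}
Let $j\in[K]$ and $m\le K+j$. For almost every $\alpha\in\cS$, every $\alpha'\in\cS$ with $\pi_s(\alpha')=\pi_s(\alpha)$ for all $s\le j$ satisfies
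\[
\alpha'^{\otimes m}\in\operatorname{span}\big\{(\varphi\alpha)^{\otimes m}:\ \varphi:[K]\to[K]\big\}.
\]
\end{lemma}

For $K=2$ and $m=3$, this says that a cubic is determined by its values at $0,\alpha_1,1-\alpha_1,1$. In general it says that a signed combination of relabelled batches imitates a change of proportions. Relabelled means lie in the wrong windows, and signed combinations are not probability distributions. The second lemma repairs both defects.

\begin{lemma}\label{lem:transfer}
There are constants $C_0>1$ and $C$ with the following property. Let $d\ge1$ and $\alpha,\alpha'\in\cS$, and suppose that
\begin{equation}\label{eq:rep}
\alpha'^{\otimes m}=\alpha^{\otimes m}+\sum_\varphi\omega_\varphi(\varphi\alpha)^{\otimes m}+\Xi,\qquad
\sum_\varphi\omega_\varphi=0,\qquad\sum_\varphi|\omega_\varphi|\le C_0^{-d}.
\end{equation}
Then there are probability measures $G,G'$ on $I_1\times\dots\times I_K$ as follows. Generate one batch with proportions $\alpha$ and means drawn from $G$, and another with proportions $\alpha'$ and means drawn from $G'$.
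\begin{itemize}
\item[(a)] If $\Xi=0$, the vector of the $m$ latent sample means has the same moments up to total degree $d$ in the two batches.
\item[(b)] If all variances in \eqref{eq:model} equal $\sigma_-^2$, the laws $P,P'$ of the two observed batches satisfy $\chi^2(P\|P')\le C\|\Xi\|_1^2+C^d/d!$.
\end{itemize}
\end{lemma}

In the next two theorems, $\cU$ is any nonempty relatively open subset of $\cS$ contained in $\cA_1(\gamma)$ for some $\gamma>0$. It may be arbitrarily small, so the lower bounds are not caused by exceptional proportions.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, let $\psi(\alpha)=\sum_kv_k\alpha_k$, where the $v_k$ are not all equal.
\begin{itemize}
\item[(a)] If $m\le2K-1$, then $e^{-CL_B}\le\cR_B(\psi,\cU)\le e^{-cL_B}$.
\item[(b)] If $m\ge2K$, then $cB^{-1/2}\le\cR_B(\psi,\cU)\le CB^{-1/2}$.
\end{itemize}
\end{theorem}

The theorem covers the frequency of any one state, the total frequency of deletions, and the mean copy number. Some nonlinear functions of $\alpha$ are easier. Each additional sample per batch beyond $K+1$ makes exactly one more of them estimable at the usual rate.

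\begin{theorem}\label{thm:stair}
In model \eqref{eq:model}, let $m\le2K-1$ and $j=\max(1,m-K)$.
\begin{itemize}
\item[(a)] If $\psi$ is a Lipschitz function of $(\pi_1,\dots,\pi_j)$, then $\cR_B(\psi,\cU)\le CB^{-1/2}$.
\item[(b)] If $\psi\in C^1(\R^K)$ and $\nabla\psi\notin\operatorname{span}\{\nabla\pi_1,\dots,\nabla\pi_j\}$ at some point of $\cU$, then $e^{-CL_B}\le\cR_B(\psi,\cU)\le e^{-cL_B}$.
\end{itemize}
\end{theorem}

\subsection{Deal with tied proportions}

Let $m\ge2K$. Fix $\eta\in(0,1/K)$ so small that any two $K\times K$ matrices $A,A'$ that are entrywise within $\eta$ of $\mathbf I_K$ satisfy
\begin{equation}\label{eq:eta}
\sum_k\big|(AA'^{-1}-\mathbf I_K)_{kl}\big|\le\tfrac12\qquad\text{for all }l.
\end{equation}
Fix $d_0$ for which the bound in \eqref{eq:window} is at most $\eta$, and let $q_l=q_{l,d_0}$. Minimize
\begin{equation}\label{eq:md}
\max_{0\le j\le K,\ l\in[K]}\Big|\bar T(j,q_l)-w'\sum_{k=1}^K(\alpha_k')^jA'_{kl}\Big|
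\end{equation}
over $\alpha'\in\cS$, $w'\ge0$ and $A'$ entrywise within $\eta$ of $\mathbf I_K$. The terms with $j=0$ tend to infinity with $w'$, so the minimum is attained. Let $\tilde\alpha$ be the $\alpha'$ of a measurably chosen minimizer.

\begin{theorem}\label{thm:ties}
In model \eqref{eq:model}, fix $m\ge2K$ and $r\in[K]$. For every $\gamma>0$, the estimator $\tilde\alpha$ satisfies $\E|\tilde\alpha-\alpha|\le CB^{-1/(2r)}$, uniformly over $\alpha\in\cA_r(\gamma)$ and the batch effects. For all sufficiently small $\gamma$,
\[
B^{-1/(2r)}e^{-CL_B}\le\cR_B(\alpha,\cA_r(\gamma))\le CB^{-1/(2r)} .
\]
\end{theorem}

The estimator uses neither $r$ nor $\gamma$. Slow rates in finite mixtures usually come from components that approach one another \cite{HK}. Here the components stay apart. The loss comes from proportions that approach one another, and no fixed batch size prevents it.

\subsection{Association test}

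In this subsection and the next, derivatives and covariances refer to the first $K-1$ coordinates of $\alpha$. Let $U_b(\alpha)$ be an estimating function with values in $\R^{K-1}$, computed from batch $b$ by the same rule for every $b$. Define
\[
H=\frac1B\sum_b\E\,\partial_\alpha U_b(\alpha),\qquad
\Omega=\frac1B\sum_b\E\,U_b(\alpha)U_b(\alpha)^\top,\qquad
\Sigma=\frac1BH^{-1}\Omega H^{-\top}.
\]
Obtain $\hat H,\hat\Omega,\hat\Sigma$ by dropping the expectations and substituting $\tilde\alpha$ for $\alpha$. The one-step estimator is
\[
\hat\alpha=\tilde\alpha-\hat H^{-1}\frac1B\sum_bU_b(\tilde\alpha).
\]
These quantities may be given arbitrary values when they are undefined.

\begin{lemma}\label{lem:clt}
Let $m\ge2K$. Suppose that $U_b(\alpha)$ is a polynomial in the data of batch $b$. Suppose that, for $\alpha$ in a neighborhood of $\cA_1(\gamma)$, its coefficients are smooth in $\alpha$ and $\E_{\alpha,\lambda}U_b(\alpha)=0$ for all $\lambda\in\Lambda$. Suppose also that $H^{-1}$ is uniformly bounded. Then the eigenvalues of $B\Sigma$ lie in $[c,C]$, and
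\[
\Sigma^{-1/2}(\hat\alpha-\alpha)\xrightarrow{d}N(0,\mathbf I_{K-1}),\qquad B(\hat\Sigma-\Sigma)\xrightarrow{p}0,
\]
uniformly over $\alpha\in\cA_1(\gamma)$ and the batch effects. The conditions hold for
\begin{equation}\label{eq:U}
U_b(\alpha)=\big(T_b(s,1)-\pi_s(\alpha)T_b(1,1)\big)_{s=2}^K .
\end{equation}
\end{lemma}

Now let cases and controls be two independent cohorts of $B$ batches each, with proportions $\alpha^\ca$ and $\alpha^\co$ and with unrelated batch effects. Batch and disease status are then completely confounded. As in \cite{Wang}, the hypothesis is $H_0:\alpha^\ca=\alpha^\co$, and some states may be absent. The test has three steps.
\begin{itemize}
\item[(1)] In each cohort, keep the states with $\check\alpha_l>1/\log B$. Reject if the two sets differ.
\item[(2)] If they agree and contain $s\le1$ states, do not reject.
\item[(3)] If they agree and contain $s\ge2$ states, compute the estimators from \eqref{eq:U} in the model with these $s$ states only. Reject if
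\[
W=(\hat\alpha^\ca-\hat\alpha^\co)^\top(\hat\Sigma^\ca+\hat\Sigma^\co)^{-1}(\hat\alpha^\ca-\hat\alpha^\co)
\]
exceeds the upper $\varepsilon$ quantile of $\chi^2_{s-1}$.
\end{itemize}
Let $\cA^*(\gamma)$ be the set of $\alpha\in\cS$ whose nonzero coordinates are at least $\gamma$ and differ pairwise by at least $\gamma$.

\begin{theorem}\label{thm:test}
Fix $\varepsilon\in(0,1)$, and let both cohorts follow model \eqref{eq:model}.
\begin{itemize}
\item[(a)] Let $m\ge2K$ and $\alpha^\ca,\alpha^\co\in\cA^*(\gamma)$. Uniformly over these proportions and the batch effects, the test has type I error at most $\varepsilon+o(1)$, and its power tends to one if $\sqrt B\,|\alpha^\ca-\alpha^\co|\to\infty$.
\item[(b)] Let $m\le2K-1$. For almost every $\alpha\in\cS$ there are $\alpha'_B\in\cS$ with $|\alpha'_B-\alpha|\ge e^{-CL_B}$ and the following property. Any test that has level $\varepsilon$ at $(\alpha^\ca,\alpha^\co)=(\alpha,\alpha)$ for all batch effects has power at most $\varepsilon+o(1)$ at $(\alpha'_B,\alpha)$ for some batch effects.
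\end{itemize}
\end{theorem}

\subsection{Efficiency in large batches}

The function \eqref{eq:U} uses only $2K$ samples of a batch, and larger batches permit better choices. For one observation from \eqref{eq:model}, let $s_{\alpha,\lambda}$ be the efficient score, that is, the score for $\alpha$ minus its projection on the scores for $\lambda$. Let $J(\alpha,\lambda)$ be its covariance and $\bar J=B^{-1}\sum_bJ(\alpha,\lambda_b)$. The Cram\'er--Rao bound for $\alpha$ in the presence of all $2KB$ nuisance parameters is $(mB\bar J)^{-1}$.

\begin{theorem}\label{thm:eff}
For all $\gamma,\varepsilon>0$ there is $m_0$ such that, for each $m\ge m_0$, some estimating function satisfies the conditions of Lemma \ref{lem:clt} and has
\[
\big\|mB\,\Sigma-\bar J^{-1}\big\|\le\varepsilon
\]
for all $B$, all $\alpha\in\cA_1(\gamma)$ and all batch effects.
\end{theorem}

The required batch size $m_0$ does not grow with the number of batches.

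\subsection{Deal with heterogeneous probes and non-Gaussian noise}

Wang et al.\ \cite{Wang} also let the means and variances differ between the probes of a bin. We let the whole distribution differ. Samples remain independent, with state proportions $\alpha$. Given that a sample of batch $b$ has state $k$, suppose that
\begin{equation}\label{eq:free}
X_{bit}\sim F_{bkt}\ \text{ independently for }t\in[p],\qquad
\int x\,dF_{bkt}\in I_k,\qquad\int x^2\,dF_{bkt}\le M,
\end{equation}
where $M\ge R^2$ is a constant. The batch effect is now the collection $(F_{bkt})_{k,t}$. In this model the threshold separates the usual rate from a failure of identification.

\begin{theorem}\label{thm:free}
Consider model \eqref{eq:free}.
\begin{itemize}
\item[(a)] Let $m\le2K-1$ and $p\ge1$. For almost every $\alpha\in\cS$ there are $\alpha'\ne\alpha$ and two distributions of independent batch effects under which $\alpha$ and $\alpha'$ give the same law of the data for every $B$. No estimator is consistent at both points for all sequences of batch effects.
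\item[(b)] Let $m\ge2K$ and $p\ge K^2(K-1)+d_0$. There is an estimator that, for every $r\in[K]$ and $\gamma>0$, has expected error at most $CB^{-1/(2r)}$ uniformly over $\cA_r(\gamma)$ and the batch effects.
\end{itemize}
\end{theorem}

The Gaussian model with probe-specific means and variances lies between \eqref{eq:model} and \eqref{eq:free} when $M\ge R^2+\sigma_+^2$. For $p$ as in (b) and separated proportions, its threshold for the rate $B^{-1/2}$ is therefore also $2K$.

\section{Discussion}

We have shown that the comparison of mixing proportions proposed in \cite{Wang} survives an unlimited number of unrelated batch effects at the usual rate, for separated proportions, exactly when batches contain at least $2K$ samples. The windows alone give only a very slow rate. The fast rate comes from identities that do not use the labels of the states, and the windows serve to attach the labels afterwards. This explains both the role of the power sums and the loss at ties.

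The results have limits. They are asymptotic in $B$, and we report no numerical experiments. The statistics \eqref{eq:T} have high degree and can have large variance, and the $m_0$ of Theorem \ref{thm:eff} is not explicit. The constants in the lower bounds depend on the overlap of the clusters, so the obstruction matters mainly for short or noisy bins. The lower bound for testing concerns the confounded design; if cases and controls share batches and their effects, permutation within batches gives an exact test. Finally, absent states are allowed in Theorem \ref{thm:test}, but we have not determined the rates for positive proportions that tend to zero with $B$.

\section{Appendix}

All lower bounds in model \eqref{eq:model} use one consequence of Lemma \ref{lem:transfer}. Put $d_B=\lceil2L_B\rceil$ and $\eta_B=C_0^{-d_B}$. Then $\eta_B\ge e^{-CL_B}$ and $C^{d_B}/d_B!=B^{-2+o(1)}$. Suppose that \eqref{eq:rep} holds with $d=d_B$, and draw the means of the $B$ batches independently from $G$ or from $G'$. Since $1+\chi^2$ is multiplicative over independent batches, the total variation distance between the two laws of the data satisfies
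\begin{equation}\label{eq:tv}
\mathrm{TV}^2\le\exp\big(CB\|\Xi\|_1^2+o(1)\big)-1 .
\end{equation}
An average over batch effects is at most a supremum. Hence Le Cam's two-point bound gives, for $\alpha,\alpha'\in\cA$,
\begin{equation}\label{eq:lecam}
\cR_B(\psi,\cA)\ge\tfrac12(1-\mathrm{TV})\,|\psi(\alpha)-\psi(\alpha')| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
(a) We check the condition of Theorem \ref{thm:stair}(b). Suppose that $v$ lies in the span of $\nabla\pi_1,\dots,\nabla\pi_{K-1}$ at $\alpha\in\cU$. Then $v_k=g(\alpha_k)$ for a polynomial $g$ of degree at most $K-2$, so the divided difference
\[
\sum_k\frac{v_k}{\prod_{l\ne k}(\alpha_k-\alpha_l)}
\]
is zero. As a rational function on $\R^K$, this expression has a pole along $\alpha_k=\alpha_l$ whenever $v_k\ne v_l$, so it is not identically zero. Since it is homogeneous, it cannot vanish throughout $\cU$.

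(b) The upper bound is Theorem \ref{thm:ties} with $r=1$. For the lower bound, fix $\alpha\in\cU$ and move a distance $cB^{-1/2}$ in a direction that changes $\psi$, obtaining $\alpha'$. Then \eqref{eq:rep} holds with $\omega=0$ and $\|\Xi\|_1\le C|\alpha'-\alpha|$. For small $c$, \eqref{eq:tv} gives $\mathrm{TV}\le1/2$, and \eqref{eq:lecam} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stair}}
\begin{proof}
(a) We have $\pi_1=1$. Let $2\le s\le j$, so that $K+s\le m$. On $\cU$ the average $\bar w=B^{-1}\sum_bw_b$ is at least a constant $w_->0$. Put $D=\max\{\bar T(1,1),w_-\}$. Then
\[
\big|\bar T(s,1)/D-\pi_s\big|\le w_-^{-1}\big(|\bar T(s,1)-\bar w\pi_s|+|\bar T(1,1)-\bar w|\big).
\]
By Lemma \ref{lem:id}, both differences on the right are averages of independent centered variables of bounded variance. This proves (a).

(b) By \eqref{eq:window}, the pilot estimator \eqref{eq:pilot} has bias at most $2e^{-cd}$. Expanding over the outcomes of the coins shows that $|q_{l,d}(z)|\le2C^d(1+|z|)^d$ for complex $z$. Gaussian moments therefore bound its variance by $(Cd)^d/B=B^{-1/2+o(1)}$. Thus
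\begin{equation}\label{eq:pilotrate}
\E|\check\alpha-\alpha|\le e^{-cL_B}
\end{equation}
uniformly over $\cS$ and the batch effects. Projecting $\check\alpha$ on $\cS$ and applying $\psi$ gives the upper bound.

The gradients $\nabla\pi_1,\dots,\nabla\pi_j$ are independent on $\cU$, because the coordinates are distinct. The condition on $\nabla\psi$ therefore holds on an open set, and we fix $\alpha$ in that set for which Lemma \ref{lem:span} applies. The level set of $(\pi_1,\dots,\pi_j)$ contains a smooth curve through $\alpha$ along which $\psi$ has nonzero derivative at $\alpha$. For $\alpha'$ on this curve, $\alpha'^{\otimes m}-\alpha^{\otimes m}$ lies in the range of the fixed linear map $\omega\mapsto\sum_\varphi\omega_\varphi(\varphi\alpha)^{\otimes m}$. A linear right inverse gives coefficients with
\begin{equation}\label{eq:exact}
\alpha'^{\otimes m}=\alpha^{\otimes m}+\sum_\varphi\omega_\varphi(\varphi\alpha)^{\otimes m},\qquad\sum_\varphi|\omega_\varphi|\le C|\alpha'-\alpha| .
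\end{equation}
Summing all entries shows that $\sum_\varphi\omega_\varphi=0$. Take $|\alpha'-\alpha|=c\eta_B$ with $c$ small. Then \eqref{eq:rep} holds with $d=d_B$ and $\Xi=0$. So $\mathrm{TV}\to0$, and \eqref{eq:lecam} gives the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ties}}
\begin{proof}
We prove the upper bound first. Put $A_{kl}=\sum_bw_bq_l(\mu_{bk})/\sum_bw_b$. This matrix is entrywise within $\eta$ of $\mathbf I_K$. Lemma \ref{lem:id} gives $\E\bar T(j,q_l)=\bar w\sum_k\alpha_k^jA_{kl}$, where $\bar w\ge c$. Let $\epsilon$ be the value of \eqref{eq:md} at $(\alpha,\bar w,A)$, so that $\E\epsilon^2\le C/B$.

Let $(\tilde\alpha,w',A')$ be the minimizer. Let $g$ be a polynomial of degree at most $K$, and let $\|g\|$ be the sum of the absolute values of its coefficients. For every $l$,
\[
\Big|\bar w\sum_kg(\alpha_k)A_{kl}-w'\sum_kg(\tilde\alpha_k)A'_{kl}\Big|\le2\epsilon\|g\| .
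\]
Multiply the row vector indexed by $l$ on the right by $A'^{-1}$. With $\Gamma=AA'^{-1}$, this gives
\begin{equation}\label{eq:gamma}
\Big|\bar w\sum_kg(\alpha_k)\Gamma_{kl}-w'g(\tilde\alpha_l)\Big|\le C\epsilon\|g\| .
\end{equation}

Fix $l$ and suppose that $\Delta=|\tilde\alpha_l-\alpha_l|>0$. Take as nodes the distinct values among $\alpha_1,\dots,\alpha_K,\tilde\alpha_l$. Between $\alpha_l$ and $\tilde\alpha_l$ there is a gap of length at least $\Delta/K$ between consecutive nodes. Let $g$ interpolate the value $1$ at the nodes on the same side of this gap as $\alpha_l$, and the value $0$ at the other nodes. Then $g(\tilde\alpha_l)=0$, and \eqref{eq:eta} shows that the left side of \eqref{eq:gamma} is at least $\bar w/2$.

We bound $\|g\|$ through its divided differences. Let $S$ be a set of at least two nodes. If $S$ lies on one side of the gap, then $g[S]=0$. Otherwise $S$ has diameter at least $\Delta/K$. If $|S|\ge r+2$, then $S$ contains $r+1$ coordinates of $\alpha$ and has diameter at least $\gamma$. The recursion
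\[
g[S]=\frac{g[S\setminus\{\min S\}]-g[S\setminus\{\max S\}]}{\max S-\min S}
\]
now gives $|g[S]|\le C\Delta^{-\min(|S|-1,r)}$. By Newton's interpolation formula, $\|g\|\le C\Delta^{-r}$. Hence $\Delta^r\le C\epsilon$, and Jensen's inequality gives $\E\Delta\le CB^{-1/(2r)}$.

We turn to the lower bound. For $r=1$ it follows from the lower bound in Theorem \ref{thm:main}(b). Let $r\ge2$. Choose $\alpha^0\in\cS$ with positive coordinates, with $\alpha^0_1=\dots=\alpha^0_r$, and with no other ties. For small $\gamma$, the set $\cA_r(\gamma)$ contains a neighborhood of $\alpha^0$. Fix $u\in\R^r$ with distinct coordinates that sum to zero. The elementary symmetric polynomials $e_1,\dots,e_r$ are local coordinates near $u$. So for small $\rho>0$ there is $u'$ with $|u'-u|=\rho$ and $e_s(u')=e_s(u)$ for all $s<r$.

We use facts (F1) and (F2), stated in the proof of Lemma \ref{lem:span}. Let $P$ have degree less than $r$ and vanish at all permutations $\tau u$ of $u$. Its coefficients $g_\beta$ in (F1) do not involve $e_r$, and by (F2) they vanish at $e(u)$. Hence $P(u')=0$. By linear duality and a fixed right inverse, there are $\omega_\tau$ with $\sum_\tau|\omega_\tau|\le C\rho$ and
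\[
P(u')-P(u)=\sum_\tau\omega_\tau P(\tau u)\qquad\text{whenever }\deg P<r .
\]
Taking $P=1$ gives $\sum_\tau\omega_\tau=0$.

Pad $u$ and $u'$ with zeros, and set $\alpha=\alpha^0+\delta u$ and $\alpha'=\alpha^0+\delta u'$. Then $\tau\alpha=\alpha^0+\delta\tau u$. Expand
\[
\Xi=\alpha'^{\otimes m}-\alpha^{\otimes m}-\sum_\tau\omega_\tau(\tau\alpha)^{\otimes m}
\]
in powers of $\delta$. The coefficients of $\delta^0,\dots,\delta^{r-1}$ vanish, and all others are $O(\rho)$. Take $\delta=B^{-1/(2r)}$ and $\rho=c\eta_B$. Then \eqref{eq:rep} holds with $d=d_B$ and $B\|\Xi\|_1^2\to0$. By \eqref{eq:tv} and \eqref{eq:lecam}, the minimax error is at least $c\delta\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}
\begin{proof}
(a) We have $e^{-cL_B}\log B\to0$. By \eqref{eq:pilotrate} and Markov's inequality, step (1) selects the true supports with probability tending to one, uniformly. If the supports differ, the test then rejects. If both are the same single state, $H_0$ holds and the test does not reject. If they are the same set of $s\ge2$ states, apply Lemma \ref{lem:clt} to each cohort with $s$ in place of $K$. The cohorts are independent, so $W\xrightarrow{d}\chi^2_{s-1}$ under $H_0$. The eigenvalues of $B(\Sigma^\ca+\Sigma^\co)$ lie in $[c,C]$, so $W\xrightarrow{p}\infty$ when $\sqrt B|\alpha^\ca-\alpha^\co|\to\infty$.

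(b) Almost every $\alpha$ has distinct positive coordinates and satisfies Lemma \ref{lem:span} with $j=K-1$. Near such a point, the level set of $(\pi_1,\dots,\pi_{K-1})$ is a smooth curve on which \eqref{eq:exact} holds. Take $\alpha'_B$ on this curve at distance $c\eta_B$ from $\alpha$. Give the controls the proportions $\alpha$ and any fixed batch effects. Generate the cases from $(\alpha,G)$ or from $(\alpha'_B,G')$. By \eqref{eq:tv}, the two rejection probabilities differ by $o(1)$. The first is at most $\varepsilon$, and the second is an average of the power over batch effects.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}
\begin{proof}
In this proof constants do not depend on $m$, and bounds are uniform over the compact set $\cA_1(\gamma)\times\Lambda$. Let $P_{\alpha,\lambda}$ be the law of one sample, with scores $\dot\ell_\alpha$ and $\dot\ell_\lambda$. Norms of functions are taken in $L^2(P_{\alpha,\lambda})$.

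The Fisher information for $(\alpha,\lambda)$ is nonsingular. Indeed, multiply a vanishing linear combination of the scores by the density and restrict it to the line $\R\mathbf 1_p$. The result is a sum of quadratic polynomials times distinct Gaussian functions, so every polynomial vanishes. Its quadratic, linear and constant terms show in turn that the coefficients of the scores for $\sigma_k^2$, $\mu_k$ and $\alpha$ are zero. By compactness, the eigenvalues of $J$ and of $\bar J$ lie in $[c,C]$.

Call $F(P)$ a polynomial functional if it is a polynomial in the finitely many moments $\E_Pg$, where $g$ is a vector of monomials. For any smooth function $F$ of $\E_Pg$, write $\dot F=\nabla F\cdot(g-\E_Pg)$ for its influence function. A polynomial functional is the expectation of a polynomial kernel in finitely many independent samples. By Hoeffding's variance formula \cite{Hoeffding}, the $U$-statistic of that kernel over $m$ samples has covariance
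\begin{equation}\label{eq:hoeffding}
m^{-1}\E\dot F\dot F^\top+O(m^{-2}),
\end{equation}
where the remainder depends on the kernel. Given $\delta>0$, we construct a polynomial functional $F(P;\alpha)$ that vanishes at every $P_{\alpha,\lambda}$ and satisfies $\|\dot F-s_{\alpha,\lambda}\|\le C\delta$ there.

First we express $\lambda$ as a ratio of polynomial functionals. Put $D(P)=\E_PT_b(1,1)$, which equals $w_b\ge c$ in the model. Lemma \ref{lem:id} with $q(z)=z$ gives functionals with values $w_b\sum_k\alpha_k^j\mu_{bk}$ for $0\le j<K$. Given a state with parameters $(\mu,\sigma^2)$, circular symmetry yields
\[
\E\Big[\frac{p}{2(n+1)}\big(\xi^{n+1}\bar\xi-\xi^{n+2}\big)\Big]=\mu^n\sigma^2,\qquad n\ge0,
\]
where $\bar\xi$ is the complex conjugate. Substitute the expression in brackets for each power $\xi_{bK}^n$ in the expansion of $T_b(j,1)$. This gives functionals with values $w_b\sum_k\alpha_k^j\sigma_{bk}^2$. Inverting the Vandermonde matrix $(\alpha_k^j)$ produces a polynomial functional $\Psi(P;\alpha)$, smooth in $\alpha$ near $\cA_1(\gamma)$, such that
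\[
\Psi(P_{\alpha,\lambda};\alpha)=D(P_{\alpha,\lambda})\,\lambda .
\]
Let $\chi$ be the influence function of $\Psi/D$ at $P_{\alpha,\lambda}$. Then $\|\chi\|\le C$, and $\chi$ does not depend on $\delta$.

Next let $g$ be the vector of nonconstant monomials of degree at most $t$. Its mean $\zeta(\alpha,\lambda)$ is a polynomial in $(\alpha,\lambda)$. Write the projection of $s_{\alpha,\lambda}$ on the coordinates of $g-\zeta$ as $\Pi(\alpha,\lambda)(g-\zeta)$; the matrix $\Pi$ is continuous. Polynomials are dense in $L^2(P_{\alpha,\lambda})$, since this law has exponential moments. So the projection error, which is continuous in $(\alpha,\lambda)$, decreases to zero as $t$ grows. By Dini's theorem we can fix $t$ for which it is at most $\delta$ everywhere. The efficient score is orthogonal to $\dot\ell_\lambda$, and therefore
\[
\Pi\,\partial_\lambda\zeta=\E\big[\{\Pi(g-\zeta)-s_{\alpha,\lambda}\}\dot\ell_\lambda^\top\big]=O(\delta).
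\]
With $n$ the degree of $\zeta$ in $\lambda$, define the polynomial functional
\[
\Phi(P;\alpha)=D(P)^n\big\{\E_Pg-\zeta\big(\alpha,\Psi(P;\alpha)/D(P)\big)\big\}.
\]
It vanishes at $P_{\alpha,\lambda}$, where $\dot\Phi=D^n(g-\zeta-\partial_\lambda\zeta\,\chi)$. Hence $\|\Pi D^{-n}\dot\Phi-s_{\alpha,\lambda}\|\le C\delta$.

The functions $\alpha,D,\Psi$ separate the points of $\cA_1(\gamma)\times\Lambda$. By the Stone--Weierstrass theorem, a matrix $\tilde\Pi$ of polynomials in $(\alpha,D,\Psi)$ approximates $\Pi D^{-n}$ so closely that $\|(\tilde\Pi-\Pi D^{-n})\dot\Phi\|\le\delta$. Put $F=\tilde\Pi\Phi$. Since $\Phi$ vanishes in the model, $F$ does too, and $\dot F=\tilde\Pi\dot\Phi$ there. So $F$ has the required properties.

Let $U_b(\alpha)$ be the $U$-statistic for $F(\cdot\,;\alpha)$ in batch $b$. It has mean zero for all $\alpha$ near $\cA_1(\gamma)$ and all $\lambda$. Differentiating $F(P_{\alpha,\lambda};\alpha)=0$ in $\alpha$ gives
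\[
\E\,\partial_\alpha U_b=-\E\,\dot F\dot\ell_\alpha^\top=-J(\alpha,\lambda_b)+O(\delta).
\]
Thus $H=-\bar J+O(\delta)$, which has a bounded inverse for small $\delta$. By \eqref{eq:hoeffding}, $m\Omega=\bar J+O(\delta)$ for all $m$ above some $m_0(\delta)\ge2K$. Therefore $mB\Sigma=\bar J^{-1}+O(\delta)$, and we take $\delta$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
\begin{proof}
(a) Let $F_{bkt}$ be the distribution on $\{-R,R\}$ with mean $\mu_{bk}$. Given the $m$ latent sample means, the probability of each outcome of a batch is a polynomial in them of total degree at most $mp$. Choose $\alpha$ as in the proof of Theorem \ref{thm:test}(b). Take $\alpha'\ne\alpha$ on the curve used there, so close to $\alpha$ that \eqref{eq:exact} gives \eqref{eq:rep} with $d=mp$ and $\Xi=0$. By Lemma \ref{lem:transfer}(a), the two laws of a batch coincide, and so do the laws of $B$ independent batches. An estimator that is consistent at both points for every sequence of batch effects would, by dominated convergence, tend to both $\alpha$ and $\alpha'$ under this common law.

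(b) Split off $2K$ disjoint blocks of $\binom K2$ probes, and $d_0$ further probes. Index the probes of block $n$ by pairs, as $t(n,k,l)$ with $k<l$. For $\mathbf y_1,\dots,\mathbf y_K\in\R^p$ define
\[
V_n(\mathbf y_1,\dots,\mathbf y_K)=\sum_{\tau}\operatorname{sgn}(\tau)\prod_{k<l}\big(y_{\tau(l),t(n,k,l)}-y_{\tau(k),t(n,k,l)}\big),
\]
where $\tau$ runs over the permutations of $[K]$. This function is alternating in its arguments. Let $\pmb\mu_{bk}\in I_k^p$ be the mean vector of state $k$. The windows are ordered, so at $(\pmb\mu_{b1},\dots,\pmb\mu_{bK})$ the product indexed by $\tau$ has sign $\operatorname{sgn}(\tau)$. All terms of the sum are then positive, and $V_n(\pmb\mu_{b1},\dots,\pmb\mu_{bK})\in[c,C]$.

Write $V_{n,bi}=V_n(\mathbf X_{b1},\dots,\mathbf X_{b,K-1},\mathbf X_{bi})$. Replace $T_b(j,q_l)$ by
\[
Q_{l,d_0}(\mathbf X_{bK})\prod_{n=1}^jV_{n,b,K+n}\prod_{n=j+1}^{2K}V_{n,bK},
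\]
where $Q_{l,d_0}$ is applied to the $d_0$ further probes. This polynomial has degree at most one in each $X_{bit}$. These variables are independent given the states. So the polynomial has bounded variance, and its conditional mean is obtained by substituting the mean vectors. The count in the proof of Lemma \ref{lem:id} shows that its mean is
\[
w_b\sum_k\alpha_k^jQ_{l,d_0}(\pmb\mu_{bk}),\qquad w_b=(K-1)!\,\alpha_1\cdots\alpha_K\prod_{n=1}^{2K}V_n(\pmb\mu_{b1},\dots,\pmb\mu_{bK}).
\]
By \eqref{eq:window}, $Q_{l,d_0}(\pmb\mu_{bk})$ is within $\eta$ of $\mathbf 1_{\{k=l\}}$. These are the only properties of the statistics used in the upper bound of Theorem \ref{thm:ties}, so that proof applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:id}}
\begin{proof}
Given state $k$, the real and imaginary parts of $\xi_{bi}-\mu_{bk}$ are independent $N(0,\sigma_{bk}^2/p)$ variables. By rotation invariance all positive powers of $\xi_{bi}-\mu_{bk}$ have mean zero, so $\xi_{bi}^n$ has conditional mean $\mu_{bk}^n$. By independence, the conditional mean of \eqref{eq:T} given all states is obtained by replacing every $\xi_{bi}$ by its latent mean.

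The result is zero unless samples $1,\dots,K-1$ have distinct states and samples $K,\dots,K+j$ all have the remaining state, say $k$. This event has probability $(K-1)!\,\alpha_k^{j+1}\prod_{l\ne k}\alpha_l$. On it, the $2K$ Vandermonde factors have the same value $\pm V(\mu_{b1},\dots,\mu_{bK})$, and the remaining factor is $q(\mu_{bk})$. Summing over $k$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:span}}
\begin{proof}
Let $e=(e_1,\dots,e_n)$ be the elementary symmetric polynomials of $a\in\R^n$. We use two standard facts.
\begin{itemize}
\item[(F1)] Every polynomial in $a$ has a unique expression $\sum_\beta a^\beta g_\beta(e(a))$, where the $g_\beta$ are polynomials and $\beta$ runs over the $n!$ exponents with $0\le\beta_k\le n-k$ \cite[Section II.G]{Artin}. By uniqueness and homogeneity, no term of this expression has larger degree in $a$ than the polynomial itself.
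\item[(F2)] If $a$ has distinct coordinates, the square matrix $((\tau a)^\beta)_{\tau,\beta}$, with rows indexed by permutations, is invertible. Indeed, polynomials take arbitrary values on the $n!$ points $\tau a$, and $e$ is constant on them, so this follows from (F1).
\end{itemize}

We keep $K$ and $j$ fixed and let the number $n\ge j$ of weights vary. For $a\in\R^n$ and $\varphi:[n]\to[K]$, define $\varphi a\in\R^K$ as before, and let $Y(a)$ be the set of all these points. Let $\cI(a)$ be the space of polynomials on $\R^K$ of degree at most $n+j$ that vanish on $Y(a)$. Put $y(a)=(e_1(a),\dots,e_j(a))$. Call $a$ regular if $\dim\cI(a)$ is as small as possible over $\R^n$. The space $\cI(a)$ is the kernel of a matrix whose entries are polynomials in $a$, so the nonregular points form a proper algebraic subset. We prove by induction on $n$ that
\begin{equation}\label{eq:claim}
a\text{ regular and }y(a')=y(a)\quad\Longrightarrow\quad\cI(a)\subset\cI(a').
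\end{equation}
If $n=j$, then $a'$ is a permutation of $a$ and $Y(a')=Y(a)$. Let $n>j$, and assume \eqref{eq:claim} for $n-1$.

\emph{Step 1: reduction to one point.} For $P$ of degree at most $n+j$, use (F1) to write
\begin{equation}\label{eq:artin}
P(\varphi a)=\sum_\beta a^\beta g_{\varphi,\beta}(e(a)).
\end{equation}
Since $n+j<2n$, every $g_{\varphi,\beta}$ has degree at most one in $e_n$. For $y\in\R^j$, let $\cZ(y)$ be the space of those $P$ for which all $g_{\varphi,\beta}(y,\cdot)$ vanish identically in the last $n-j$ arguments. Then $\cZ(y)\subset\cI(a')$ whenever $y(a')=y$. The space $\cZ(y)$ is the kernel of a matrix whose entries are polynomials in $y$. It therefore has its least dimension, say $z$, outside a proper algebraic subset of $\R^j$.

It suffices to find one point $a^*$ with $\dim\cI(a^*)=z$. Then every regular $a$ satisfies
\[
z\le\dim\cZ(y(a))\le\dim\cI(a)\le z,
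\]
so that $\cI(a)=\cZ(y(a))$ and \eqref{eq:claim} follows.

\emph{Step 2: letting one weight tend to zero.} Choose a regular $v\in\R^{n-1}$ with distinct nonzero coordinates and $\dim\cZ(y(v))=z$. Each requirement excludes only a proper algebraic subset. For the last one, this holds because $j\le n-1$, so the image of $v\mapsto y(v)$ has an interior point. Put $y=y(v)$.

The map $e$ is a local diffeomorphism at $(v,0)\in\R^n$, where it takes a value $(y,x_0,0)$. Denote its local inverse at $(y,x,t)$ by $a(x,t)$. Here $t$ is near zero and $x$ lies in a small ball about $x_0$ in $\R^{n-1-j}$; the variable $x$ is absent if $n=j+1$. The product of the coordinates of $a(x,t)$ is $t$, and the first $n-1$ of them stay nonzero. So the last coordinate vanishes exactly when $t=0$. In particular $a(x,0)=(v(x),0)$ with $y(v(x))=y$.

We claim that $\cI(a(x_0,t))=\cZ(y)$ for some $t\ne0$, which provides $a^*$. Suppose not, and fix an inner product on the polynomials of degree at most $n+j$. There are nonzero $t_i\to0$ and unit vectors $P_i\in\cI(a(x_0,t_i))$ orthogonal to $\cZ(y)$. Passing to a subsequence, $P_i\to P$, where $P$ is a unit vector orthogonal to $\cZ(y)$.

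Write $a(x_0,t_i)=(v_i,\epsilon_i)$, so that $v_i\to v$ and $0\ne\epsilon_i\to0$. Let $\mathbf u_l$ be the $l$th unit vector of $\R^K$. Any $\phi:[n-1]\to[K]$ can be extended by sending $n$ to any $l$. Hence
\[
P_i(\phi v_i+\epsilon_i\mathbf u_l)=0\qquad\text{for all }\phi,\ l .
\]
Letting $i\to\infty$ gives $P(\phi v)=0$. Subtracting the equations for $l$ and $l'$ and dividing by $\epsilon_i$ gives, in the limit, $(\partial_l-\partial_{l'})P(\phi v)=0$.

\emph{Step 3: a double zero.} The polynomial $(\partial_l-\partial_{l'})P$ has degree at most $n-1+j$, so it belongs to $\cI(v)$. By the induction hypothesis it vanishes on $Y(v(x))$ for every $x$. Thus, on these sets, $P$ has zero derivative in every direction whose coordinates sum to zero. The coordinates of $\phi v(x)$ have the constant sum $y_1$. So $x\mapsto P(\phi v(x))$ is constant, and it is zero at $x_0$. Hence $P$ itself vanishes on $Y(v(x))$.

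Let $\varphi:[n]\to[K]$, and let $\tau$ be a permutation of $[n]$. The curve $t\mapsto\varphi\tau a(x,t)$ starts in $Y(v(x))$ and has constant coordinate sum. Therefore $P(\varphi\tau a(x,t))=O(t^2)$. By \eqref{eq:artin},
\[
\sum_\beta(\tau a(x,t))^\beta\,g_{\varphi,\beta}(y,x,t)=O(t^2)\qquad\text{for all }\tau .
\]
The point $a(x,0)$ has distinct coordinates, so (F2) gives $g_{\varphi,\beta}(y,x,t)=O(t^2)$. This polynomial has degree at most one in $t$. It thus vanishes for all $t$ and all $x$ in the ball, and hence identically. So $P\in\cZ(y)$, a contradiction. This proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} Take $n=K$. Regularity is unchanged when $a$ is multiplied by a nonzero scalar. The nonregular points thus form a cone of measure zero, and almost every $\alpha\in\cS$ is regular. By Newton's identities, equality of $\pi_1,\dots,\pi_j$ is equivalent to $y(\alpha')=y(\alpha)$. Let $f$ be a linear functional that annihilates every $(\varphi\alpha)^{\otimes m}$. The polynomial $x\mapsto f(x^{\otimes m})$ has degree at most $K+j$ and lies in $\cI(\alpha)$. By \eqref{eq:claim} it vanishes at $\alpha'\in Y(\alpha')$. Hence $\alpha'^{\otimes m}$ lies in the stated span.
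\end{proof}

\subsection{Proof of Lemma \ref{lem:transfer}}
\begin{proof}
For a tensor $S\in(\R^K)^{\otimes m}$ and a finite signed measure $F$ on $[-R,R]^K$, define a signed measure on $[-R,R]^m$ by
\[
\nu(S,F)=\int\sum_{k_1,\dots,k_m}S_{k_1\cdots k_m}\,\delta_{(\mu_{k_1},\dots,\mu_{k_m})}\,dF(\mu).
\]
This is bilinear, and its total variation norm is at most $\|S\|_1\|F\|$. For a probability measure $F$, the measure $\nu(\alpha^{\otimes m},F)$ is the law of the latent sample means.

Let $G'$ be uniform on $I_1\times\dots\times I_K$. Let $G_\varphi$ be the law of $(\mu_{\varphi(1)},\dots,\mu_{\varphi(K)})$ under $G'$. Then $\nu((\varphi\alpha)^{\otimes m},G')=\nu(\alpha^{\otimes m},G_\varphi)$. With $\tilde G=\sum_\varphi\omega_\varphi G_\varphi$, equation \eqref{eq:rep} gives
\[
\nu(\alpha'^{\otimes m},G')=\nu(\alpha^{\otimes m},G'+\tilde G)+\nu(\Xi,G').
\]

Let $\{f_n\}$ be the products of Legendre polynomials of total degree at most $d$, normalized to be orthonormal under $G'$. There are at most $(d+1)^K$ of them, and each is bounded by $C^d$ on $[-R,R]^K$. Put $h=\sum_nf_n\int f_n\,d\tilde G$. For a suitable $C_0$ we have $|h|\le C_0^d\sum_\varphi|\omega_\varphi|\le1$. The measures $hG'$ and $\tilde G$ have the same moments up to degree $d$, and in particular $\int h\,dG'=\sum_\varphi\omega_\varphi=0$. So $G=(1+h)G'$ is a probability measure on the product of the windows, and
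\[
\nu(\alpha'^{\otimes m},G')-\nu(\alpha^{\otimes m},G)=\rho_1+\rho_2,\qquad
\rho_1=\nu(\alpha^{\otimes m},\tilde G-hG'),\quad\rho_2=\nu(\Xi,G').
\]
The moments of $\rho_1$ vanish up to degree $d$. Also $\|\rho_1\|\le2$ and $\|\rho_2\|\le\|\Xi\|_1$. This proves (a).

For (b) we follow the standard argument in \cite{WY}. With a common known variance, the vector $(\bar X_{b1},\dots,\bar X_{bm})$ is sufficient. Rescale it so that its noise is $N(0,\mathbf I_m)$, and translate it so that it has mean zero under $P'$. All the latent measures then lie in a ball of some fixed radius $R_1$. For such a measure $\rho$, the convolution $\rho*N(0,\mathbf I_m)$ has density
\[
f_\rho(x)=\int e^{\langle\theta,x\rangle-|\theta|^2/2}\,d\rho(\theta)
\]
with respect to $N(0,\mathbf I_m)$, and
\[
\int f_\rho^2\,dN(0,\mathbf I_m)=\iint e^{\langle\theta,\theta'\rangle}\,d\rho(\theta)\,d\rho(\theta').
\]
For $\rho_1$, the terms of order at most $d$ in the exponential series integrate to zero. By Jensen's inequality, the density of $P'$ is at least $e^{-R_1^2/2}$. Therefore
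\[
\chi^2(P\|P')\le2e^{R_1^2/2}\Big(4\sum_{t>d}\frac{R_1^{2t}}{t!}+e^{R_1^2}\|\Xi\|_1^2\Big),
\]
which proves (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:clt}}
\begin{proof}
It suffices to argue along an arbitrary sequence of parameters. Near $\cA_1(\gamma)$, the function $U_b$ and its first two derivatives are bounded by a polynomial in the data, which has bounded moments of every order. Let $S_b$ be the score of batch $b$ for $\alpha$. It is bounded because $\min_k\alpha_k\ge\gamma$. Differentiating $\E U_b=0$ gives $H=-B^{-1}\sum_b\E\,U_bS_b^\top$. By the Cauchy--Schwarz inequality, $|H^\top x|^2\le Cx^\top\Omega x$ for all $x$. Hence the eigenvalues of $\Omega$, and those of $B\Sigma$, lie in $[c,C]$.

Theorem \ref{thm:ties} gives $\tilde\alpha-\alpha=O_p(B^{-1/2})$. By Taylor expansion and Chebyshev's inequality, $\hat H-H$ and $\hat\Omega-\Omega$ are $O_p(B^{-1/2})$, and
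\[
\hat\alpha-\alpha=-H^{-1}\frac1B\sum_bU_b(\alpha)+O_p(B^{-1}).
\]
The summands are independent and centered, so Lyapunov's central limit theorem completes the proof of the limits.

For \eqref{eq:U}, Lemma \ref{lem:id} gives mean zero and $H=-\bar w\,\partial_\alpha(\pi_2,\dots,\pi_K)$, with $\bar w\ge c$. The Jacobian determinant of $(\pi_1,\dots,\pi_K)$ on $\R^K$ is a nonzero multiple of $V(\alpha)$. So the Jacobian of $(\pi_2,\dots,\pi_K)$ on the hyperplane $\pi_1=1$ is invertible at points with distinct coordinates. By compactness, $H^{-1}$ is bounded on $\cA_1(\gamma)$.
\end{proof}

\end{document}
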